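# Relay-MCM: optimal bidirectional communication for nonsmooth nonconvex learning with many workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server and $N$ workers look for a $(\delta,\varepsilon)$-Goldstein stationary point of an average of $G$-Lipschitz functions on $\mathbb R^d$, with initial gap $\Delta\ge G\delta$. The functions may be heterogeneous, nonsmooth and nonconvex. Stochastic gradients are bounded by $G$, and randomness is shared. The optimal sequential method takes $O(\Delta G^2/\delta\varepsilon^3)$ steps, and a direct distributed implementation sends a full model at each of them.

We show that when $N\ge(G/\varepsilon)^5$ and $d\ge(G/\varepsilon)^3$, the same order of rounds suffices with messages shorter by a factor $G^2/\varepsilon^2$ in both directions. The communication cost (rounds times bits per link) is then $O(d\Delta/\delta\varepsilon)$. The method turns the downlink compression noise into an exact randomized smoothing.

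For $\delta\ge\varepsilon\Delta/G^2$ and large $d$, this cost is optimal up to a constant, even with arbitrary encoders, a free uplink and subexponentially many local queries. If the objective also has an $L_p$-Lipschitz $p$-th derivative, we obtain the optimal cost $\Theta_p(d\Delta L_p^{1/p}\varepsilon^{-(p+1)/p})$ of reaching gradient norm $\varepsilon$, in the analogous regime.

## 1. Federated learning and compression

**General framework.** A central server minimizes $F=\frac1N\sum_{i=1}^NF_i$, where only worker $i$ has access to $F_i$. The data are heterogeneous, and communication is limited in both directions.

`MCM` [PD21] keeps an uncompressed model $w$ on the server and gives the workers a noisy copy $\hat w$. In `Rand-MCM`, each worker receives its own copy. A gradient at $\hat w$ resembles a gradient of a smoothed objective at $w$, and the first open direction of [D21] asks whether this effect can be proved useful. The obstacle identified in [PD21] is that the law of $\hat w-w$ is unknown and changes along the run.

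We answer this question for objectives that are neither smooth nor convex, where smoothing matters most.

**Contributions.**

1. **A downlink whose noise has a fixed law.** It supplies nearly unbiased gradients of a fixed smoothing of $F$. With many workers, it costs $O(d)$ bits per smoothing radius travelled by the central model, even when that distance is covered in many adaptive steps (Proposition 3).
2. **Nonsmooth objectives.** With enough workers, this divides the communication cost by $G^2/\varepsilon^2$ (Theorem 4).
3. **Smoothness of order $p$.** With enough workers, gradients alone give a cost of $d$ times the iteration count of a $p$-th order method (Theorem 5). In both theorems, the number of workers needed is independent of $d$.
4. **A lower bound for arbitrary protocols** with local oracle access, in high dimension (Theorem 6). It matches both upper bounds in the regime of Corollary 9.

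**Outline.** As in [D21], we first analyze an ideal `Ghost` algorithm, then make it implementable. Rates and the lower bound follow.

## 2. Bi-directional compression

### Protocols and assumptions

**Definition (protocol).** All parties share their randomness. In each of $T$ rounds:

1. the server sends each worker a string of $B$ bits, which may depend on the worker;
2. the workers query their own oracles;
3. each worker returns a string of $B$ bits.

The server then outputs a point $\bar w$. The *communication cost* is $TB$.

This cost is the time spent on links that operate in parallel. Leaving some workers idle in a round does not reduce it.

**Assumption 1 (bounded gradients).** Each $F_i$ is $G$-Lipschitz. A query at $w$ returns, with fresh randomness, a vector $g^i(w)$ with $\|g^i(w)\|\le G$. For almost every $w$, $\mathbb Eg^i(w)=\nabla F_i(w)$.

**Assumption 2 (initial gap).** $F(0)-\inf F\le\Delta$.

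**Assumption 3 (smoothness of order $p\ge1$, used only when stated).** The $p$-th derivative of $F$ is $L_p$-Lipschitz in operator norm.

We consider two goals.

- **Nonsmooth case ($p=0$).** Given $\delta$, let $\partial_\delta F(w)$ be the convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $w$. We want $\mathbb E\operatorname{dist}(0,\partial_\delta F(\bar w))\le\varepsilon$.
- **Smooth case ($p\ge1$).** We want $\mathbb E\|\nabla F(\bar w)\|\le\varepsilon$, and we *define* $\delta=(\varepsilon/L_p)^{1/p}$.

Throughout, we write
$$K=\frac{\Delta}{\delta\varepsilon},\qquad\kappa=\frac G\varepsilon,\qquad\omega=\frac dB,$$
and assume $K\ge1$ and $\kappa\ge3$. The ratio $\omega$ plays the role of the compression constants of `MCM`. Constants $c,C$ and those hidden in $O(\cdot)$ depend at most on $p$.

### Related work

**Nonsmooth nonconvex optimization.** The finite-time theory begins with [ZLJ+20]. Cutkosky, Mehta and Orabona [CMO23] obtain the optimal $O(K\kappa^2)$ stochastic gradient complexity, and Kornowski [K26] shows that exact gradients do not improve it. Decentralized versions use a number of rounds of at least this order [CCGL26]. Compressed subgradient methods are studied in [ZXL26]. In high dimension, we know of no earlier bound on the two-way cost below $dK\kappa^2$.

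**Downlink compression.** For $L_1$-smooth nonconvex objectives, [GTR24] and [T25] prove lower bounds of order $dL_1\Delta/\varepsilon^2$ for zero-respecting methods with random sparsifiers. The second paper covers homogeneous workers, up to logarithms and unless one worker alone is faster. Worker-dependent compression beats this cost under a similarity assumption [GTR24]; see also [BT26]. We make no similarity assumption.

**Ideas that we reuse.**

- Hegazy et al. [HLLD23] observe that a quantizer with an exact error law implements randomized smoothing for convex problems. This is the closest precedent. We additionally couple successive encodings, so that a step costs much less than $d$ bits.
- Keeping a perturbed point unchanged for as long as its law allows goes back to the lazy algorithms of Kalai and Vempala [KV05]. Random grid shifts are classical dithering [S64].
- Clients that start downloading before they participate appear in `DoCoFL` [DVBL23].
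- `Ghost` is the method of [CMO23] run on a smoothed objective, as in [KS24].

## 3. Ghost algorithm

Let $\Lambda\in\mathbb R^d$ have independent coordinates with density $\frac12e^{-|z|}$. Let $\Upsilon$ be independent of $\Lambda$ and uniform on $[-\frac12,\frac12]^d$. For a mesh $h>0$, set
$$\xi=h(\Lambda+\Upsilon).\tag{1}$$

We need a tail bound. Write $|\Lambda_j|=(Z_j^2+Z_{d+j}^2)/2$, with $Z$ standard Gaussian in $\mathbb R^{2d}$. Then $\|\Lambda\|\le\|Z\|_4^2$. The norm $\|Z\|_4$ is $1$-Lipschitz and has mean at most $(6d)^{1/4}$. Gaussian concentration gives
$$\mathbb P\big(\|\xi\|>26h\sqrt d\big)\le e^{-5\sqrt d},\qquad\mathbb E\|\xi\|^p\le C(h\sqrt d)^p.\tag{2}$$

In this section, $\Phi(w)=\mathbb EF(w+\xi)$. Since $\xi$ has a density, $\Phi$ is $C^1$ and $\nabla\Phi(w)=\mathbb E\nabla F(w+\xi)$. Fix
$$h=\frac{\delta}{52\sqrt d},\quad M=\lceil48\kappa^2\rceil,\quad D=\frac\delta{2M},\quad\gamma=\frac D{G\sqrt{3M}},\quad\eta=\frac1{24\kappa}.$$

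**Definition (`Ghost`).** Start from $x_0=0$ and run $\lceil16K\rceil$ epochs of $M$ steps. Reset $s_t=0$ at the first step of each epoch. At step $t$, draw $\theta_t$ uniformly in $[0,1]$, obtain an estimate $\hat g_t$ of $\nabla\Phi(w_t)$, and update:
$$w_t=x_{t-1}+\theta_ts_t,\qquad x_t=x_{t-1}+s_t,\qquad s_{t+1}=\Pi_{\{\|s\|\le D\}}(s_t-\gamma\hat g_t).$$
Output the starting point of a uniformly random epoch.

`Ghost` does not specify how $\hat g_t$ is obtained. Let $(\mathcal F_t)$ be a filtration such that $\theta_1,\dots,\theta_t$ and $\hat g_1,\dots,\hat g_{t-1}$ are $\mathcal F_t$-measurable.

**Proposition 1 (convergence of `Ghost`).** *Under Assumptions 1 and 2, let $\delta\le\Delta/G$ and $d\ge\ln^2\kappa$. Suppose that for all $t$,*
$$\mathbb E\big\|\mathbb E[\hat g_t\mid\mathcal F_t]-\nabla\Phi(w_t)\big\|\le2\eta G,\qquad\mathbb E\|\hat g_t\|^2\le3G^2.\tag{3}$$
*Then $\mathbb E\operatorname{dist}(0,\partial_\delta F(\bar w))\le\varepsilon$. Moreover, $\|w_{t+1}-w_t\|\le\delta/M$ for all $t$.*

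*Proof.* The last claim follows from $\|s_t\|\le D$. Now fix an epoch, and take sums over its steps. Averaging over $\theta_t$ gives
$$\mathbb E[\Phi(x_t)-\Phi(x_{t-1})]=\mathbb E\langle\nabla\Phi(w_t),s_t\rangle\le\mathbb E\langle\hat g_t,s_t\rangle+2\eta GD.$$
The regret inequality of projected gradient descent, applied to the best comparator in the ball, gives pathwise
$$\sum\langle\hat g_t,s_t\rangle\le-D\Big\|\sum\hat g_t\Big\|+\frac{D^2}{2\gamma}+\frac\gamma2\sum\|\hat g_t\|^2.$$
Let $\bar g=\frac1M\sum\nabla\Phi(w_t)$. By (3) and the orthogonality of martingale increments,
$$\mathbb E\Big\|\sum\hat g_t\Big\|\ge M\,\mathbb E\|\bar g\|-G\sqrt{3M}-2\eta GM.$$
The expected decrease of $\Phi$ over the epoch is therefore at least
$$\frac\delta2\Big(\mathbb E\|\bar g\|-2G\sqrt{3/M}-4\eta G\Big).$$
We have $\Phi(0)-\inf\Phi\le\Delta+G\,\mathbb E\|\xi\|\le2\Delta$. Summing over epochs, a random epoch satisfies
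$$\mathbb E\|\bar g\|\le\varepsilon/4+\varepsilon/2+4\eta G.$$

All points $w_t$ of this epoch lie within $\delta/2$ of $\bar w$. By (2), $\|\xi\|\le\delta/2$ except with probability at most $\kappa^{-5}\le\eta$. Conditioning $\xi$ on this event moves $\bar g$ by at most $2\eta G$ and places it in the compact convex set $\partial_\delta F(\bar w)$. Finally, $6\eta G=\varepsilon/4$. ∎

The central model takes $M\approx\kappa^2$ steps to cross one smoothing radius. We would like to pay $O(d)$ bits for the whole crossing.

## 4. A practical algorithm?

Three first attempts show what is needed.

- **Quantize each $w_t$ afresh with a dither.** The noise law is exact, but each step takes order $d$ bits.
- **Use the memory of `MCM`.** Messages are short, but the noise law depends on the trajectory, so there is no fixed $\Phi$.
- **Let each worker keep its noise between steps.** Once a worker has reported a gradient, the central model depends on its noise. Its later gradients can then be biased.

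Our solution is to let a worker *follow the model silently, report once, and then discard its noise*.

### The downlink tracking mechanism

We describe a tracker of mesh $h$ in units where $h=1$.

Draw a shared shift $U$ uniformly in $[0,1)^d$. The cells of coordinate $j$ are the intervals $U_j+[k,k+1)$, for $k\in\mathbb Z$. The worker holds a vector of cell indices $k\in\mathbb Z^d$, and its local model is given by $\hat w_j=U_j+k_j+\frac12$.

**Initialization at $w$.** The server draws $\Lambda$ and sends $k=\lfloor w+\Lambda-U\rfloor$.

**Move from $w$ to $w+a$.** Independently for each coordinate $j$:

1. Draw a fresh shared uniform variable $V_j\in[0,1]$.
2. The server considers the law of $w_j+\Lambda_j$ conditioned on the current cell. It takes $z_j$ to be the $V_j$-quantile of this law, measured from the right edge if $a_j\ge0$ and from the left edge otherwise.
3. The new index is $k_j'=\lfloor z_j+a_j-U_j\rfloor$.

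The server sends $k'-k$. A coordinate can change only when $V_j$ is small. The worker knows $V$, so the positions of the changes are cheap to describe.

**Lemma 2 (control of the local model).** *Let $w_1,\dots,w_m$ be deterministic, with $\|w_{t+1}-w_t\|\le Ah\sqrt d/m$. Suppose that the worker knows a vector $H$ with $\|H-w_1\|_\infty\le h$. Then:*

1. *For each $t$, $\hat w_t-w_t$ has the law (1).*
2. *For every $\tau\ge1$, the initialization uses $O(d+\tau)$ bits and each move uses $O_A(d/m+\tau)$ bits. Each of these bounds fails with probability at most $e^{-\tau}$.*

*Proof.* **Law.** Condition on $U$, and suppose that $k$ has the law of $\lfloor w+\Lambda-U\rfloor$. Resampling inside the cell gives $z$ the law of $w+\Lambda$. Hence $k'$ has the law of $\lfloor w+a+\Lambda-U\rfloor$.

By induction, $\hat w_t-w_t$ has the law of $\Lambda+\frac12-\operatorname{frac}(w_t+\Lambda-U)$, coordinatewise. The fractional part is uniform and independent of $\Lambda$. This proves item 1.

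**Initialization.** We have $|k_j-\lfloor H_j-U_j\rfloor|\le|\Lambda_j|+2$. A signed unary code therefore uses $O(d+\|\Lambda\|_1)$ bits. Since $\mathbb Ee^{\|\Lambda\|_1/2}=2^d$, we get $\mathbb P(\|\Lambda\|_1>2d+2\tau)\le e^{-\tau}$.

**Moves.** The Laplace density varies by a factor at most $e$ on a cell, so its conditional density on the cell is at most $e$. Writing $y_j=k_j'-k_j$, it follows that
$$y_j\ne0\ \Longrightarrow\ V_j\le e|a_j|,\qquad\text{and}\qquad|y_j|\le1+|a_j|.$$
Let $\lambda_j=\frac12\min\{1,(mV_j)^{-2}\}$. Define a sub-probability on $\mathbb Z$ by
$$\pi_j(0)=1-\lambda_j,\qquad\pi_j(y)=\frac{\lambda_j}{4y^2}\quad(y\ne0).$$
Both parties know $\pi_j$. The Shannon code of the product distribution has length at most $1+\sum_j\log_2(1/\pi_j(y_j))$.

If $y_j=0$, then $\pi_j(y_j)^{-1/4}\le1+\lambda_j$, and $\mathbb E\lambda_j\le1/m$. The event $y_j\neq0$ has probability at most $e|a_j|$, and on this event
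$$\pi_j(y_j)^{-1/4}\le\big(8(1+|a_j|)^2(1+em|a_j|)^2\big)^{1/4}\le2(1+em|a_j|).$$
Using $2|a_j|\le1/m+ma_j^2$, we obtain
$$\mathbb E\,\pi_j(y_j)^{-1/4}\le1+C(1/m+ma_j^2).$$
The coordinates are independent, so
$$\mathbb E\prod_j\pi_j(y_j)^{-1/4}\le\exp\big(C(1+A^2)d/m\big).$$
Markov's inequality proves item 2. ∎

### The uplink

Let $\|g\|\le G$ and $r=\lceil d/m\rceil$. Draw shared standard Gaussian vectors $Z_1,\dots,Z_r$. The worker sends independent random signs $\sigma_j$ with conditional mean $\frac{\|g\|}G\operatorname{sign}\langle Z_j,g\rangle$. The server decodes
$$\mathcal C_{\rm up}(g)=\frac{G\sqrt{\pi/2}}r\sum_{j=1}^r\sigma_jZ_j.$$
This standard one-bit sketch satisfies
$$\mathbb E\,\mathcal C_{\rm up}(g)=g,\qquad\mathbb E\|\mathcal C_{\rm up}(g)-g\|^2\le\frac{\pi dG^2}{2r}\le2mG^2.\tag{4}$$

### The relay mechanism

`Relay-MCM` has a mesh $h$, a tolerance $\eta\le1/3$, and four integer parameters:

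- the period $m$;
- the number $n$ of reports per step;
- the maximal load $b$ of a worker;
- the extrapolation order $q$, which equals $1$ in the nonsmooth case.

Set
$$c_l=(-1)^{l+1}\binom ql,\qquad\Gamma=q\max_{1\le l\le q}|c_l|,\qquad\Phi(w)=\sum_{l=1}^qc_l\,\mathbb EF(w+l\xi).$$
For $q=1$, we have $\Gamma=1$, and $\Phi$ is the function of Section 3.

**At the start of each period of $m$ steps:**

1. The server rounds the first query point of the period to $h\mathbb Z^d$. This is the common memory $H$. Its change since the previous period is sent to all workers.
2. For each of the $m$ steps, the server creates $n$ *seats*. All seats are ordered, with earlier steps first.
3. Each seat independently draws a uniform worker $i\in[N]$ and a uniform scale $l\in[q]$. It receives its own tracker, of mesh $lh$.
4. A seat is *dropped* if its worker was drawn by at least $b$ earlier seats of the period.

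**At step $t$:**

1. The server brings to $w_t$ the trackers of all remaining seats for steps $t,t+1,\dots$ of the period.
2. Each tracker message occupies a field of fixed length, given by Lemma 2 with $\tau=\ln(m/\eta)$. If the message does not fit, the seat is dropped.
3. Each remaining seat of step $t$ queries its worker's oracle at its local model and sends the compressed result.
4. The server forms
$$\hat g_t=\frac1n\sum_{\text{remaining seats of step }t}q\,c_l\,\mathcal C_{\rm up}\big(g^i(\hat w)\big).$$

**Proposition 3 (simulating `Ghost`).** *Under Assumption 1, suppose that $mn=1$ or $(mn/N)^b\le\eta$. Let the server choose $S\ge m$ points $w_1=0,w_2,\dots,w_S$ from the earlier estimates and independent randomness, with $\|w_{t+1}-w_t\|\le Ah\sqrt d/m$. Then `Relay-MCM` takes*
$$O_A\left(S\Big(1+\frac{b\,(d/m+\ln(m/\eta))}B\Big)\right)$$
*rounds. For a filtration $(\mathcal F_t)$ that determines $w_t$ and the earlier estimates,*
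$$\mathbb E\big\|\mathbb E[\hat g_t\mid\mathcal F_t]-\nabla\Phi(w_t)\big\|\le2\eta\Gamma G,\tag{5}$$
$$\mathbb E\|\hat g_t\|^2\le\Gamma^2G^2(1+2m/n),\tag{6}$$
$$\mathbb E\|\hat g_t-\nabla\Phi(w_t)\|\le\Gamma G\big(3\sqrt{m/n}+2\eta\big).\tag{7}$$

*Proof.* **Rounds.** The model moves by at most $Ah\sqrt d$ in a period. Thus $H/h$ changes by at most $(A+1)d$ in $\ell_1$ norm, which costs $O_A(d)$ bits in unary.

A worker holds at most $b$ seats that are not dropped. Its link therefore carries $O_A(b(d+\tau))$ bits at the start of a period, and $O_A(b(d/m+\tau))$ bits per step in each direction. Splitting these fixed-length messages into $B$-bit strings gives the round count.

**Independence.** Let $\mathcal F_t$ be generated by the server's own draws up to the choice of $w_t$, together with all the randomness of the seats for steps before $t$.

Whether an earlier seat is dropped does not depend on later seats. Hence $w_1,\dots,w_t$ are $\mathcal F_t$-measurable. The randomness of the seats for step $t$ is independent of $\mathcal F_t$. Conditionally on $\mathcal F_t$, their trackers have therefore followed a deterministic path, and Lemma 2 applies.

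For each seat of step $t$, let $X=q\,c_l\,g^i(\hat w)$, defined as if the seat had not been dropped. Given $\mathcal F_t$, these $n$ vectors are independent, have norm at most $\Gamma G$, and have mean $\nabla\Phi(w_t)$. Their average $\bar X$ satisfies
$$\mathbb E\|\bar X-\nabla\Phi(w_t)\|\le\Gamma G/\sqrt n.$$

**Dropped seats.** A seat is dropped for load with probability at most $(mn/N)^b$, and never if $mn=1$. It is dropped for length with probability at most $me^{-\tau}=\eta$. Let $\bar X'$ be the average with the dropped terms replaced by zero. Then
$$\mathbb E\|\bar X'-\bar X\|\le2\eta\Gamma G,\qquad\|\bar X'\|\le\Gamma G.$$

**Uplink noise.** Condition on everything drawn before the uplink of step $t$. By (4), $\hat g_t$ has mean $\bar X'$ and variance at most $2\Gamma^2G^2m/n$. Together with the last two displays, this gives (5)–(7). ∎

**Remark (server memory).** Taking $\Lambda=0$ and omitting the resampling makes $\hat w_t$ the centre of the cell containing $w_t$. The server can then recompute each local model from $w_t$ and the shared randomness, so it stores no vector per worker.

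In this variant, the changes of coordinates are independent events, and their expected number is at most $Ad/m$. Each costs $O_A(\log 2d)$ bits. A Chernoff bound gives the same results with an extra factor $O(\log 2d)$ in the number of rounds.

## 5. Convergence of Relay-MCM: nonsmooth case

**Theorem 4.** *Under Assumptions 1 and 2, let $\delta\le\Delta/G$ and $\ln^2\kappa\le B\le d$. For every $N\ge1$ and every integer $1\le b\le\lceil\ln\kappa\rceil$, `Relay-MCM` achieves $\mathbb E\operatorname{dist}(0,\partial_\delta F(\bar w))\le\varepsilon$ in*
$$T=O\left(K\Big(\kappa^2+b\omega+\frac{b\omega\,\kappa^{2+1/(2b)}}{\sqrt N}\Big)\right)$$
*rounds. In particular, for $N\ge\kappa^5$ and $b=1$,*
$$T=O\left(\frac{\Delta G^2}{\delta\varepsilon^3}+\omega\,\frac\Delta{\delta\varepsilon}\right).\tag{8}$$

*Proof.* Run `Ghost` with the estimates of `Relay-MCM`. Take $h,M,\eta$ from Section 3, $q=1$, and
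$$m=n=\max\Big\{1,\ \min\big\{M,\ \lfloor(N\eta^{1/b})^{1/2}\rfloor\big\}\Big\}.$$
The load condition of Proposition 3 holds. The step condition holds with $A=52$, because $\delta/M\le52h\sqrt d/m$. Inequalities (5) and (6) give (3), so Proposition 1 gives the required accuracy.

There are $S=O(K\kappa^2)$ steps. Also $b\ln(m/\eta)=O(\ln^2\kappa)=O(B)$. Hence
$$T=O\big(K\kappa^2(1+b\omega/m)\big).$$
It remains to use $1/m\le1/M+2(N\eta^{1/b})^{-1/2}$. ∎

### Comparison to previous results

1. **Free compression.** Sending the model at each step of [CMO23] takes order $\omega K\kappa^2$ rounds, even with a free uplink. In (8), the product $\omega\kappa^2$ becomes the sum $\omega+\kappa^2$. Compression by a factor up to $G^2/\varepsilon^2$ leaves the order of the round count unchanged.
2. **Fewer workers.** With $b=\lceil\ln\kappa\rceil$, the gain in communication cost is of order $\min\{\sqrt N,\kappa^2\}/\ln\kappa$.
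3. **Computation.** Each step uses up to $m$ gradients in total, where the sequential method uses one. Each worker computes at most $b$ gradients per period.

## 6. Convergence of Relay-MCM: smoothness of order $p$

The improved analysis of `Rand-MCM` in [D21] covers quadratics, and suggests going further through higher derivatives. Mixing several noise scales lets us exploit derivatives of any order.

**Theorem 5.** *Under Assumptions 1–3, let $N\ge C\kappa^5$ and $\ln^2\kappa\le B\le d$. Normalized gradient descent with the estimates of `Relay-MCM` achieves $\mathbb E\|\nabla F(\bar w)\|\le\varepsilon$ in*
$$T=O\left(\frac{\Delta L_p^{1/p}}{\varepsilon^{(p+1)/p}}\Big(\frac G\varepsilon+\omega\Big)\right)$$
*rounds.*

*Proof.* **Bias.** Take $q=p$. Up to sign, $\nabla\Phi(w)-\nabla F(w)$ is the expected $p$-th finite difference of $l\mapsto\nabla F(w+l\xi)$. Its norm is therefore at most $L_p\mathbb E\|\xi\|^p$. By (2) and $L_p\delta^p=\varepsilon$, this is at most $\varepsilon/8$ for $h=c\delta/\sqrt d$ with $c$ small.

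**First-order smoothness.** We claim that $\nabla F$ is $L$-Lipschitz with $L=2p^2G/\delta$. For $p=1$, this follows from $L_1=\varepsilon/\delta$.

For $p\ge2$, fix unit vectors $a,a'$ and consider $z\mapsto\langle a',\nabla F(w+za)\rangle$ on $[-\delta,\delta]$. It is within $L_p\delta^p\le G$ of its Taylor polynomial of degree $p-1$. That polynomial is thus bounded by $2G$. Markov's inequality for polynomials bounds its derivative at zero by $2p^2G/\delta$, which proves the claim.

**Parameters.** Take
$$D=\frac\varepsilon{2L},\quad m=\lceil\kappa\rceil,\quad n=\lceil(48\Gamma\kappa)^2m\rceil,\quad\eta=\frac1{32\Gamma\kappa},\quad b=1.$$
Since $D=\delta/(4p^2\kappa)$, steps of length $D$ satisfy Proposition 3 with $A=O(1)$. The load condition is $N\ge mn/\eta$, which holds for $N\ge C\kappa^5$. By (7) and the bias bound,
$$\mathbb E\|\hat g_t-\nabla F(w_t)\|\le\varepsilon/4.$$

**Descent.** Set $w_{t+1}=w_t-D\hat g_t/\|\hat g_t\|$, with no move if $\hat g_t=0$. Smoothness gives
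$$F(w_{t+1})\le F(w_t)-D\|\nabla F(w_t)\|+2D\|\hat g_t-\nabla F(w_t)\|+\tfrac12LD^2.$$
Run $S=\lceil4\Delta/(D\varepsilon)\rceil$ steps, so that $m\le S=O(K\kappa)$. A uniformly random iterate has expected gradient norm at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$. Proposition 3 gives $T=O(K\kappa(1+\omega/\kappa))$. ∎

The prefactor is the iteration complexity of $p$-th order methods [BGM+17]. Assembling their derivative tensors from simultaneous gradient evaluations would take order $d^{p-1}$ workers. Here the number of workers does not depend on $d$.

## 7. Lower bound

We now give the protocol more power. The uplink is unlimited. Each worker may make up to $Q$ adaptive queries in total, at arbitrary points. A query returns the exact value and all derivatives of its function.

**Theorem 6.** *Fix $p\ge0$, and let $K_0=\min\{K,\kappa^2\}$. Suppose that $N\ge2$, $K_0\ge C$ and $d\ge CK_0\ln(NQK_0)$. Any such protocol that reaches the goal of Section 2 on all instances satisfying Assumptions 1 and 2, and Assumption 3 if $p\ge1$, needs*
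$$T\ge c\,K_0\,(1+\omega)$$
*rounds.*

We use a randomly rotated chain [CDHS20] whose links alternate between two groups of workers [AS15, GTR24]. In the usual chain of length $J$, a query with correlation about $J^{-1/2}$ with the latest direction can open the next link. Such a query can be described in about $d/J$ bits. We add a gate that requires *constant* correlation, and check that it creates no new stationary point before the end of the chain.

### The hard functions

Fix the following $C^\infty$ functions on $\mathbb R$.

- $\chi$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- $\psi\ge0$ is supported in $[-3,4]$ and nondecreasing on $(-\infty,3]$, with $\psi'\ge5$ on $[-2,3]$.
- $\nu(z)=z^2/2$ for $z\le1$, with $\nu'\in[1,2]$ on $[1,\infty)$ and $\nu'=2$ on $[2,\infty)$.

Let $v_1,\dots,v_J$ be orthonormal, and write $u_j=\langle v_j,x\rangle$. Let $\Pi_k$ be the projection onto $\{v_1,\dots,v_k\}^\perp$. For $j\le k\le J$ and a constant $R\ge1$, define
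$$W_k(x)=\|\Pi_kx\|^2+\sum_{i\le k}u_i^2\chi(u_i),$$
$$P_{j,k}(x)=\psi(u_j)\;\chi\Big(\frac{W_k(x)}{R^2}+2\sum_{i<j}\chi(u_i-4)\Big).$$
We call the second factor of $P_{j,k}$ its *gate*.

Near any point, at most one of $P_{1,k},\dots,P_{k,k}$ is not identically zero. Indeed, let $j$ be the first index with $u_j\le4$, if there is one. The factor $\psi$ kills the earlier terms, and $\chi(u_j-4)=1$ closes the later gates.

The argument of a gate is nonnegative. It is a multiple of $\|x\|^2$ plus a separable function of the $u_i$, so its derivatives of each order at least two are bounded independently of $J$, $d$ and $R$. A nonnegative function $f$ with bounded Hessian satisfies $\|\nabla f\|^2\le Cf$. The gradient of the argument is therefore bounded wherever the argument is at most $2$.

It follows that any sum of distinct terms $P_{j,k}$, with $k$ fixed, has derivatives of each order bounded independently of $J$, $d$ and $R$. Let $C_0$ bound its gradient, and fix $R=C_0+1$.

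Choose a smooth nondecreasing function $\varphi$ that is zero on $(-\infty,2]$, constant on $[7,\infty)$, and has $\varphi'=C_0+7$ on $[3,6]$. Let $\rho=C_1\sqrt J$, with $C_1$ a large constant.

Split the workers into groups $\mathcal I_0$ and $\mathcal I_1$, each of size at least $N/3$. In *instance $k$*, for $0\le k\le J$, each worker of group $\mathcal I_a$ holds
$$\rho^2\nu\Big(\frac{\|x\|}\rho\Big)-\frac N{|\mathcal I_a|}\,\chi\Big(\frac{\|x\|}\rho\Big)\sum_{\substack{j\le k\\ j\equiv a\ (\mathrm{mod}\ 2)}}\big(\varphi(u_j)+P_{j,k}(x)\big).$$
Instance $k$ depends only on $v_1,\dots,v_k$. The hard instance is instance $J$, and we write $F$ for its average. Group indices are read modulo $2$.

**Lemma 7 (regularity and large gradients).** *The local functions are $C\sqrt J$-Lipschitz. Their derivatives of each order at least two are bounded independently of $J$ and $d$. Moreover, $F(0)-\inf F\le CJ$, and $\|\nabla F(x)\|\ge1$ whenever $u_J<1$ or $\|x\|\ge\rho$.*

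*Proof.* The sum over $j$ takes values in $[0,CJ]$. Its gradient is $O(\sqrt J)$, and its higher derivatives are bounded.

The $r$-th derivative of the radial cutoff is $O_r(\rho^{-r})$. For $r\ge1$, that of the first term is $O_r(\rho^{2-r})$. The product rule gives the regularity claims. The gap bound follows from $F(0)\le0$ and $F\ge-CJ$.

If $\|x\|\ge\rho$, the first term has gradient norm at least $\rho$. The rest has gradient norm at most $C\sqrt J+CJ/\rho$. This proves the claim for large $C_1$.

Now let $\|x\|<\rho$ and $u_J<1$. Near $x$,
$$F=F_{\rm base}-\sum_jP_{j,J},\qquad F_{\rm base}(x)=\tfrac12\|x\|^2-\sum_j\varphi(u_j).$$
We have
$$\|\nabla F_{\rm base}(x)\|^2\ge\|\Pi_Jx\|^2+\sum_{i:\,u_i\le2}u_i^2\ge W_J(x).$$
If $W_J(x)\ge R^2$, this gives $\|\nabla F(x)\|\ge R-C_0=1$.

Otherwise, let $j$ be the first index with $u_j<6$. There are two cases.

- If $u_j\le3$, only $P_{j,J}$ can be active, and its gate equals $1$ near $x$. Hence $\langle\nabla F(x),v_j\rangle\le u_j-\psi'(u_j)\le-2$.
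- If $3<u_j<6$, then $\langle\nabla F(x),v_j\rangle\le6-(C_0+7)+C_0=-1$. ∎

### What a query reveals

For $k\ge1$, call a point $x$:

- *$k$-quiet* if $\|x\|>2\rho$, or if $u_i<1$ for all $i>k$;
- a *$k$-hit* if $u_k\ge1$ and $\|\Pi_kx\|^2\le2R^2$.

**Lemma 8 (locality).**

1. *Let $x$ be $k$-quiet and $k'\ge k$. A worker's functions in instances $k$ and $k'$ agree near $x$, unless the worker is in $\mathcal I_{k+1}$ and $x$ is a $k$-hit.*
2. *For a worker in $\mathcal I_{k+1}$, the functions in instances $k-1$ and $k$ agree near every point that is not a $k$-hit.*

*Proof.* For item 1, the case $\|x\|>2\rho$ is immediate. Otherwise, near $x$, we have $W_{k'}=W_k$ and $\varphi(u_i)=0$ for $i>k$. All gates after link $k+1$ are closed.

The only remaining term is $P_{k+1,k'}$, which is held by $\mathcal I_{k+1}$. If $x$ is not a $k$-hit, then $u_k<1$ or $W_k(x)>2R^2$. Either condition closes this gate near $x$.

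For item 2, the worker does not hold link $k$. Its two functions therefore differ only through the use of $W_k$ or $W_{k-1}$. These agree near $x$ if $u_k<1$. Otherwise,
$$W_{k-1}(x)\ge W_k(x)\ge\|\Pi_kx\|^2>2R^2,$$
and all gates are closed near $x$ in both instances. ∎

### Proof of Theorem 6

Fix the randomness of the protocol. We may assume that a worker stops querying after $Q$ queries, whatever messages it receives. Draw $(v_1,\dots,v_J)$ as a uniform orthonormal frame, with $2\le J\le K_0\le d/2$. Set
$$\ell=1+\Big\lfloor\frac d{24R^2B}\Big\rfloor,$$
and suppose that $T\le(J-1)\ell$. We pad the protocol with idle rounds if needed.

We use the spherical cap bound: a uniform unit vector $v$ in dimension $d'$ satisfies $\mathbb P(\langle v,y\rangle\ge z\|y\|)\le e^{-d'z^2/2}$ for $y\ne0$ and $z>0$.

**Step 1: quiet queries.** For $k<J$, let $\mathcal A_k$ be the event that all queries and the output of the execution on instance $k$ are $k$-quiet. These points depend only on $v_1,\dots,v_k$. The cap bound gives
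$$\sum_k\mathbb P(\mathcal A_k^c)\le J^2(NQ+1)e^{-d/(16\rho^2)}\le\frac14.$$

**Step 2: few possible messages.** Run the protocol on instance $k-1$ for $(k-1)\ell$ rounds. This also determines the downlink messages of the next round.

For each worker in $\mathcal I_{k+1}$, continue its execution through round $k\ell$, still with the oracle of instance $k-1$. Do this for every possible value of its remaining $\ell-1$ downlink messages.

The queries of all these executions form a set of at most $NQ\,2^{(\ell-1)B}$ points. This set depends only on $v_1,\dots,v_{k-1}$. Let $\mathcal B_k$ be the event that it contains no $k$-hit.

A $k$-hit $x$ satisfies $\Pi_{k-1}x\ne0$ and
$$\langle v_k,\Pi_{k-1}x\rangle\ge\frac{\|\Pi_{k-1}x\|}{\sqrt{1+2R^2}}.$$
Therefore,
$$\sum_k\mathbb P(\mathcal B_k^c)\le JNQ\,2^{(\ell-1)B}e^{-d/(12R^2)}\le\frac14.$$

**Step 3: induction.** Suppose that all events $\mathcal A_k$ and $\mathcal B_k$ hold. We claim that the executions on instances $k,k+1,\dots,J$ agree through round $k\ell$. This is vacuous for $k=0$. Assume it for $k-1$.

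Consider a worker of $\mathcal I_{k+1}$ in the execution on instance $k$. By the induction hypothesis, its downlink messages through round $k\ell$ form one of the sequences enumerated in Step 2.

We now proceed query by query. As long as its answers agree with those of instance $k-1$, its next query belongs to the set of Step 2. By $\mathcal B_k$, this query is not a $k$-hit. By Lemma 8(2), its answer again agrees with that of instance $k-1$. Hence this worker makes no $k$-hit through round $k\ell$.

By $\mathcal A_k$ and Lemma 8(1), every answer given to any worker through round $k\ell$ is unchanged in the instances $k'\ge k$. This proves the claim.

Take $k=J-1$. The output on instance $J$ is then $(J-1)$-quiet. By Lemma 7, it has gradient norm at least $1$, with probability at least $1/2$. By averaging, the same holds for some fixed frame, with probability taken over the randomness of the protocol.

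**Step 4: scaling.** Replace each local function $f$ by $4\varepsilon\lambda f(\cdot/\lambda)$, where $\lambda=C_2\delta$. Take $J=\lfloor cK_0\rfloor$.

For $C_2$ large and then $c$ small, Lemma 7 shows that:

- the Lipschitz constant is at most $C\varepsilon\sqrt J\le G$;
- the initial gap is at most $C\varepsilon\lambda J\le\Delta$;
- for $p\ge1$, the $p$-th derivative has Lipschitz constant at most $C\varepsilon/\lambda^p\le L_p$;
- the gradient varies by at most $\varepsilon$ over distance $\delta$.

With probability at least $1/2$, the output therefore satisfies $\|\nabla F(\bar w)\|\ge4\varepsilon$ and $\operatorname{dist}(0,\partial_\delta F(\bar w))\ge3\varepsilon$. The protocol misses its goal. A successful protocol thus needs $T>(J-1)\ell\ge cK_0(1+\omega)$. ∎

## 8. Summary of rates and complexities

**Corollary 9 (optimal communication cost).** *Fix $p\ge0$. Suppose that*
$$C\le K\le\kappa^2,\qquad N\ge C\kappa^5,\qquad\ln^2\kappa\le B\le d/\kappa^2,$$
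$$Q\ge CK\kappa^2,\qquad d\ge CK\ln(NQK).$$
*If $p=0$, suppose also that $\delta\le\Delta/G$. Among protocols with at most $Q$ queries per worker, the least worst-case communication cost is*
$$TB=\Theta\Big(\frac{d\Delta}{\delta\varepsilon}\Big).$$

*Proof.* Here $\omega\ge\kappa^2$. Theorems 4 and 5 therefore give $T=O(K\omega)$, with $O(K\kappa^2)$ queries per worker. Theorem 6 gives the converse. ∎

For $\Delta=G=1$ and small $\varepsilon$, the conditions on $\delta$ in the nonsmooth case read $\varepsilon\le\delta\le1$.

**Table.** Communication cost with many workers and in high dimension. The constants $\Delta,G,L_p$ are omitted, as are logarithms in the middle column.

| Objective | Dimension-free first-order method, full messages | Optimal cost (Corollary 9) |
|---|---|---|
| Lipschitz | $d\,\delta^{-1}\varepsilon^{-3}$ [CMO23] | $d\,\delta^{-1}\varepsilon^{-1}$ |
| Lipschitz gradient | $d\,\varepsilon^{-2}$ (gradient descent) | $d\,\varepsilon^{-2}$ |
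| Lipschitz Hessian | $d\,\varepsilon^{-7/4}$ [CDHS17] | $d\,\varepsilon^{-3/2}$ |
| Order $p\ge3$ | $d\,\varepsilon^{-5/3}$ [CDHS17] | $d\,\varepsilon^{-(p+1)/p}$ |

## 9. Conclusion and open directions

**Summary.**

1. Downlink compression can implement a fixed randomized smoothing with far fewer than $d$ bits per step.
2. With a preserved central model and many workers, the communication cost is $d$ times the number of smoothing radii that the model travels.
3. In the regime of Corollary 9, this is optimal for Lipschitz objectives and for every order of smoothness.

**Open directions.**

1. We do not show that the dependence on $N$ in Theorem 4 is optimal. The case of a few workers remains open.
2. Our protocol sends different messages to different workers. We do not know the optimal cost with a single broadcast.
3. The lower bound stops growing at $K=\kappa^2$. It would be useful to extend it to smaller radii $\delta$.
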